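# Conditional Independence with Missing Data Is Decidable up to One Complete Random Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The implication problem for arbitrary conditional independence statements is studied for random variables that admit missing data, where independence is required only for conditions that are fully observed. Some variables may be declared complete, meaning that they are never missing. Earlier work solved this problem for saturated statements, and the unrestricted problem is known to be undecidable when all variables are complete. The exact boundary is established here. With at most one complete variable, implication is decidable and EXPTIME-complete. With two complete variables it is undecidable. The same classification holds for pure implication, where the set of variables is undetermined. The boundary of decidability is also the same for strictly positive distributions.

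## 1 INTRODUCTION

Conditional independence (CI) is the basic language for describing the structure of a probability distribution [Dawid (1979); Geiger and Pearl (1993)]. Reasoning in this language means deciding whether a set $\Sigma$ of CI statements implies another statement $\varphi$. For ordinary discrete random variables no algorithm can do this [Kühne and Yashfe (2022); Li (2023)]. Algorithms exist for fragments, notably for saturated statements, which mention every variable.

Link (2013a) extended the saturated fragment to *incomplete* random variables, which may take a marker $-$ in place of a data value. A statement then imposes no requirement on assignments whose condition contains the marker. Link (2013b) allowed a set $S$ of variables to be declared *complete*. Koehler and Link (2014) treated undetermined sets of incomplete variables, and proposed adding the set $S$ as future work. All three papers concern saturated statements.

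Simple situations already fall outside that fragment. Let $y$ be the outcome of a treatment, and let $s$ and $b$ be the results of two tests. Suppose we know $I(y,s|\emptyset)$ and $I(y,b|s)$. If the result $s$ is always recorded, then $I(y,b|\emptyset)$ follows. Otherwise it does not:

| $s$ | $b$ | $y$ | $P$ |
|---|---|---|---|
| $-$ | true | true | 0.5 |
| $-$ | false | false | 0.5 |

Missing data thus provide additional counterexamples. We show that they provide so many that implication becomes decidable for the entire language of CI statements. We also determine how many complete variables this phenomenon tolerates:

| complete variables | implication of arbitrary CI statements |
|---|---|
| none | EXPTIME-complete |
| one | EXPTIME-complete |
| two or more | undecidable ($\Pi^0_1$-complete) |

No bound is placed on the number of variables or on the sizes of their finite domains.

**Contribution.** Section 2 rewrites CI statements as binomial equations in coordinates that can be prescribed almost freely. Section 3 characterizes implication without complete variables by a closure condition and a linear-span condition, and rules out a finite axiomatization. Section 4 shows that, with one complete variable, linear reasoning about Kullback–Leibler divergences is sound and complete. Section 5 establishes the exact complexity of both cases. Section 6 reduces Hilbert's tenth problem to implication with two complete variables. Section 7 extends the classification to pure implication. Section 8 discusses related work, and Section 9 concludes.

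## 2 IMPLICATION UNDER INCOMPLETE RANDOM VARIABLES

Let $V$ be a finite set of random variables, let $S\subseteq V$ be the set of complete variables, and put $W=V-S$. Juxtaposition denotes union. A *down-set* is a family of sets closed under taking subsets.

A *probability model* gives each $v\in V$ a finite domain and specifies a distribution $P$ on the product of the domains. Each domain contains at least one data value, and it contains the marker $-$ exactly when $v\in W$. The model is *positive* if every assignment has positive probability. An assignment is *complete* if it contains no marker.

A *CI statement* is an expression $I(Y,Z|X)$ with disjoint $X,Y,Z\subseteq V$. As in Koehler and Link (2014), it holds if

$$P(\mathbf x,\mathbf y,\mathbf z)\,P(\mathbf x)=P(\mathbf x,\mathbf y)\,P(\mathbf x,\mathbf z)$$

for all complete assignments $\mathbf x$ of $X$ and all assignments $\mathbf y,\mathbf z$ of $Y,Z$. We identify $I(Y,Z|X)$ with $I(Z,Y|X)$. We write $\Sigma\models_V^S\varphi$ if every model of $\Sigma$ satisfies $\varphi$.

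> PROBLEM: Implication with $k$ complete variables
>
> INPUT: Sets $S\subseteq V$ with $|S|\le k$; a set $\Sigma\cup\{\varphi\}$ of CI statements over $V$
>
> OUTPUT: Yes, if $\Sigma\models_V^S\varphi$; No, otherwise

A statement $I(y,z|K)$ with single variables $y,z$ is *elementary*. The *elementary parts* of $I(Y,Z|X)$ are the statements $I(y,z|K)$ with $y\in Y$, $z\in Z$ and $X\subseteq K\subseteq XYZ-yz$.

For a complete assignment $\mathbf x$ of $V$ and $A\subseteq V$, let $m_{\mathbf x}(A)$ be the probability that all variables in $A$ agree with $\mathbf x$. This quantity cannot increase when $A$ grows. We omit the subscript when $\mathbf x$ is fixed.

**Lemma 1** *For any model, the following are equivalent.*

1. *$I(Y,Z|X)$ holds.*
2. *$m_{\mathbf x}(XY'Z')\,m_{\mathbf x}(X)=m_{\mathbf x}(XY')\,m_{\mathbf x}(XZ')$ for all complete $\mathbf x$ and all $Y'\subseteq Y$, $Z'\subseteq Z$.*
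3. *All elementary parts of $I(Y,Z|X)$ hold.*

*In particular, $I(y,z|K)$ holds if and only if, for every complete $\mathbf x$,*

$$m(Kyz)\,m(K)=m(Ky)\,m(Kz).\tag{1}$$

**Proof** Summing out variables shows that 1 entails 2. Conversely, let $C$ be the event that $X$ has a given complete assignment. Consider the bilinear form

$$(F,G)\mapsto \mathbb E[1_CFG]\,P(C)-\mathbb E[1_CF]\,\mathbb E[1_CG]$$

on functions $F$ of $Y$ and $G$ of $Z$. By 2, it vanishes on indicators of complete assignments of subsets of $Y$ and $Z$. These indicators span all functions, because $1_{v=-}=1-\sum_{a\ne-}1_{v=a}$. Hence 1 holds. For elementary statements, 2 reduces to (1).

Assume 2, and consider an elementary part. If $m(X)=0$, all terms in (1) vanish. Otherwise (1) follows by substituting

$$m(XY'Z')=m(XY')\,m(XZ')/m(X).\tag{2}$$

Finally assume 3. If $m(XY')$ or $m(XZ')$ vanishes, so do both sides in 2. Otherwise the right side of (2) is positive for all subsets $Y''\subseteq Y'$ and $Z''\subseteq Z'$. Equation (2) is trivial when one of these subsets is empty, and follows for the others from (1) by induction on $|Y''|+|Z''|$. ∎

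It therefore suffices to treat elementary conclusions. We write $E_\Sigma$ for the set of elementary parts of members of $\Sigma$. Two observations will be used throughout:

- If (1) fails, then $m(Ky)$ and $m(Kz)$ are positive.
- If (1) holds and $m(Ky),m(Kz)$ are positive, then $m(Kyz)$ is positive.

The next lemma supplies all our counterexamples.

**Lemma 2** *Fix domains for $S$. For each assignment $\sigma$ of $S$, let $w_\sigma:2^W\to\mathbb R_{\ge0}$ be a weight function whose support is a down-set. Suppose not all weights vanish. Then there are $c,\varepsilon>0$ and a model, with domain $\{1,-\}$ for each variable in $W$, such that*

$$P(S=\sigma,\ v=1\text{ for all }v\in A)=c\,\varepsilon^{|A|}w_\sigma(A)\qquad(A\subseteq W).$$

*If all weights are positive, then the model is positive.*

**Proof** Let $c=1/\sum_\sigma w_\sigma(\emptyset)$. To the assignment that extends $\sigma$ and has value 1 exactly on $A\subseteq W$, give the mass

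$$c\sum_{A\subseteq B\subseteq W}(-1)^{|B-A|}\varepsilon^{|B|}w_\sigma(B).$$

If $w_\sigma(A)=0$, every term vanishes. Otherwise the mass is $c\,\varepsilon^{|A|}(w_\sigma(A)+O(\varepsilon))$, which is positive for small $\varepsilon$. Möbius inversion gives the required formula, and the case $A=\emptyset$ shows that the total mass is 1. ∎

The factors $c$ and $\varepsilon^{|A|}$ cancel from the equations in Lemma 1. We may thus check CI statements directly on weights.

## 3 NO COMPLETE VARIABLES

For an elementary statement $\psi=I(a,b|L)$, define a linear form on set functions by

$$\partial_\psi f=\partial_{a,b|L}f=f(Lab)+f(L)-f(La)-f(Lb).$$

A down-set is *closed under* $\psi$ if it contains $Lab$ whenever it contains $La$ and $Lb$.

**Theorem 3** *Let $\varphi=I(y,z|K)$. Let $\Delta$ be the least down-set that contains $Ky,Kz$ and is closed under $E_\Sigma$. Then $\Sigma\models_V^\emptyset\varphi$ if and only if*

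1. *$Kyz\in\Delta$, and*
2. *$\partial_\varphi$ is a linear combination of the forms $\partial_\psi$ for those $\psi\in E_\Sigma$ whose variables lie in $Kyz$.*

**Proof** Suppose both conditions hold. Take a model of $\Sigma$ and a complete assignment with $m(Ky),m(Kz)>0$. The support of $m$ is a down-set closed under $E_\Sigma$, so it contains $Kyz$. Thus $f=\log m$ is finite on the subsets of $Kyz$. All forms $\partial_\psi$ in condition 2 vanish at $f$. Hence so does $\partial_\varphi$, which gives (1).

If condition 1 fails, use the indicator function of $\Delta$ as weights in Lemma 2. The resulting model satisfies $E_\Sigma$ and violates $\varphi$.

If condition 2 fails, choose $f$ at which all the indicated forms $\partial_\psi$ vanish but $\partial_\varphi$ does not. Use the weight $e^{f(A)}$ for $A\subseteq Kyz$, and zero for other sets. The model violates $\varphi$ and satisfies the indicated statements $\psi$. For any other $I(a,b|L)\in E_\Sigma$, one of $La,Lb$ is not contained in $Kyz$, so both sides of its equation vanish. ∎

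**Example 4** Let $\Sigma=\{I(y,s|\emptyset),I(y,b|s)\}$, as in the introduction. For the conclusion $I(y,b|\emptyset)$ we have $\Delta=\{\emptyset,y,b\}$, so implication fails. Now add $I(y,b|\emptyset)$ as a premise. Then $I(y,s|b)$ follows: the closure of $\{yb,sb\}$ acquires $ys$ and then $ysb$, and

$$\partial_{y,s|b}=\partial_{y,s|\emptyset}+\partial_{y,b|s}-\partial_{y,b|\emptyset}.$$

Longer identities of this kind prevent a finite axiomatization. As in Koehler and Link (2014), an inference over $V$ is a sequence of statements over $V$.

**Proposition 5** *For $S=\emptyset$, no system of sound inference rules with a bounded number of premises is complete for all $V$.*

**Proof** Let $U=\{v_1,\dots,v_n\}$ with $n\ge2$, and let $V=Uy$. Identify $I(y,v|L)$ with the edge $\{L,Lv\}$ of the cube $2^U$. Its linear form is $h_{Lv}-h_L$, where the forms $h_L(f)=f(Ly)-f(L)$ are linearly independent.

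The prefixes and suffixes of $v_1,\dots,v_n$ form a chordless cycle of length $2n$. Let $\varphi$ be its edge $\{U-v_n,U\}$, and let $\Gamma$ consist of the other $2n-1$ edges. Then $\Gamma$ implies $\varphi$ by Theorem 3. Indeed, closure along the suffixes yields $Uy$, and the forms telescope around the cycle.

Suppose a proper subset $\Gamma'\subset\Gamma$ implies an elementary statement $\psi$. Then $\partial_\psi$ lies in the span of the forms of $\Gamma'$. In particular, it has opposite coefficients at $L$ and $Ly$ for every $L\subseteq U$, so $\psi$ is an edge of the cube. The endpoints of this edge must be connected in $\Gamma'$. The cycle is chordless and $\Gamma'$ omits at least two of its edges, so $\psi\in\Gamma'$.

Nor can $\Gamma'$ imply a non-elementary statement with both sides nonempty. Its elementary parts would all belong to $\Gamma'$ and would include a 4-cycle, whereas $\Gamma$ is a path.

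Hence $\Gamma$, together with the statements that have an empty side, is closed under all sound rules with fewer than $2n-1$ premises. It does not contain $\varphi$. ∎

## 4 ONE COMPLETE VARIABLE

Let $S=\{s\}$, and fix a complete assignment of $W$. For $A\subseteq W$, let $w_\sigma(A)$ be the probability that $s=\sigma$ and that $A$ agrees with this assignment. Completeness of $s$ introduces the additive relation

$$m(A)=\sum_\sigma w_\sigma(A),$$

so taking logarithms no longer linearizes the problem. When $m(A)>0$, let $p_A(\sigma)=w_\sigma(A)/m(A)$ be the posterior distribution of $s$.

Elementary statements are of three types, where $a,b\in W$ and $L\subseteq W$.

- *Type 0.* $I(a,b|L)$ says that $m(Lab)m(L)=m(La)m(Lb)$.
- *Type 1.* $I(a,b|Ls)$ says that every $w_\sigma$ satisfies this equation.
- *Type 2.* $I(a,s|L)$ says that $p_{La}=p_L$ if $m(La)>0$.

Our procedure records which probabilities must be positive and which posteriors must coincide. Below, $f(A)$ stands for $\log m(A)$, and $d_A(B)$ for the Kullback–Leibler divergence of $p_A$ from $p_B$. The family $D_A$ lists the sets $B$ for which this divergence is known to be finite. An additional index $*$ stands for a value of $s$ at which the conclusion might fail.

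**Definition 6** A *state* consists of a down-set $\Delta\subseteq2^W$, an equivalence relation $\approx$ on $\Delta$, and possibly empty down-sets $D_i\subseteq\Delta$ for $i\in\Delta\cup\{*\}$, such that:

- (C1) $A\in D_A$ for every $A\in\Delta$, and every $D_i$ is a union of equivalence classes.
- (C2) If $I(a,b|L)\in E_\Sigma$ has type 0 and $La,Lb\in\Delta$, then $Lab\in\Delta$.
- (C3) If $I(a,b|Ls)\in E_\Sigma$ and $La,Lb\in D_i$, then $Lab\in D_i$.
- (C4) If $I(a,s|L)\in E_\Sigma$ and $La\in\Delta$, then $La\approx L$.

The *linear system* of a state has real unknowns $f(A)$ for $A\in\Delta$ and $d_i(B)$ for $B\in D_i$. Its constraints are:

- (L1) $d_i\ge0$, $d_A(A)=0$, and every $d_i$ is constant on equivalence classes.
- (L2) $\partial_{a,b|L}f=0$ whenever $I(a,b|L)\in E_\Sigma$ has type 0 and $Lab\in\Delta$.
- (L3) $\partial_{a,b|L}(f-d_i)=0$ whenever $I(a,b|Ls)\in E_\Sigma$ and $Lab\in D_i$.

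An equation is *forced* if every solution satisfies it.

Given an elementary conclusion $\varphi$, start with the least state that contains the initial entries of Table 1. Whenever $d_A(B)=0$ is forced for some $A\in\Delta$ and $B\in D_A$ with $A\not\approx B$, add $A\approx B$ and pass to the least state containing the enlarged data. When no such pair remains, apply the final test.

Table 1: Initial Entries and Final Tests

| $\varphi$ | initial entries | accept if |
|---|---|---|
| $I(a,b\mid L)$ | $La,Lb\in\Delta$ | $Lab\in\Delta$ and $\partial_{a,b\mid L}f=0$ is forced |
| $I(a,b\mid Ls)$ | $La,Lb\in D_*$ | $Lab\in D_*$ and $\partial_{a,b\mid L}(f-d_*)=0$ is forced |
| $I(a,s\mid L)$ | $La\in\Delta$ | $La\approx L$ |

**Theorem 7** *The procedure accepts if and only if $\Sigma\models_V^{\{s\}}\varphi$. If it rejects, there is a counterexample in which the variables in $W$ are binary and $s$ has at most $2^{|W|}+1$ values. When started with $\Delta=D_i=2^W$ for all $i$, it decides implication over positive models.*

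**Proof** *Soundness.* Suppose a model of $\Sigma$ violates the equation of $\varphi$ at some complete assignment of $V$. Define $m,w_\sigma,p_A$ from this assignment, and let $p_*$ be the point mass at its value of $s$. We claim that the following facts hold throughout the procedure.

- (F1) If $A\in\Delta$, then $m(A)>0$.
- (F2) If $A\approx B$, then $p_A=p_B$.
- (F3) If $B\in D_i$, then $w_\sigma(B)>0$ whenever $p_i(\sigma)>0$.

They hold for the initial entries because the equation of $\varphi$ fails. They are preserved by passing to subsets, by including $D_i$ in $\Delta$, and by generating an equivalence relation. Condition (C1) preserves them because $w_\sigma(B)=m(B)p_B(\sigma)$. Conditions (C2)–(C4) preserve them by the meanings of the three types.

For any state satisfying these facts, put

$$f(A)=\log m(A),\qquad d_i(B)=\sum_{\sigma:\,p_i(\sigma)>0}p_i(\sigma)\log\frac{p_i(\sigma)}{p_B(\sigma)}.$$

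These numbers are finite. By Gibbs' inequality, $d_i(B)\ge0$, with equality only if $p_i=p_B$. Thus (L1) holds, and (L2) is immediate. Writing $H$ for entropy, we have

$$f(B)-d_i(B)=H(p_i)+\sum_{\sigma:\,p_i(\sigma)>0}p_i(\sigma)\log w_\sigma(B).$$

So (L3) follows by averaging the logarithms of the type 1 equations. We have exhibited a solution of the linear system. If $d_A(B)=0$ is forced, it follows that $p_A=p_B$, which proves the claim.

For this solution, $f-d_*$ equals $\log w_\sigma$ at the distinguished value $\sigma$. Each final test would therefore yield the equation that we assumed to fail. Hence the procedure rejects.

*Completeness.* Suppose the procedure rejects. The solutions of the final linear system form a convex cone. For each $A\in\Delta$ and $B\in D_A$ with $A\not\approx B$, some solution has $d_A(B)>0$. Their sum satisfies all these strict inequalities at once. If rejection is due to an equation that is not forced, we may also assume that our solution violates this equation: if it does not, add a solution that does.

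Choose a set $R$ of representatives of the classes of $\Delta$. For $\theta>0$ and $i\in R\cup\{*\}$, put

$$\kappa_i(B)=\begin{cases}e^{-\theta d_i(B)}&\text{if }B\in D_i,\\0&\text{otherwise.}\end{cases}$$

Each $\kappa_i$ is constant on classes. Let $\alpha_*=1/2$, and consider the square linear system

$$\sum_{A\in R}\alpha_A\kappa_A(B)=1-\alpha_*\kappa_*(B)\qquad(B\in R).$$

Its matrix tends to the identity as $\theta\to\infty$, and its right sides lie in $[1/2,1]$. For large $\theta$ it therefore has a solution with all $\alpha_A>0$.

Give $s$ the domain $R\cup\{*\}$. Apply Lemma 2 to the weights

$$w_i(B)=\alpha_i\,e^{\theta(f(B)-d_i(B))}\qquad(B\in D_i),$$

extended by zero outside $D_i$. By the choice of the $\alpha_i$, the sum $\sum_iw_i(B)$ is $e^{\theta f(B)}$ on $\Delta$ and zero elsewhere. The posteriors are $p_B(i)=\alpha_i\kappa_i(B)$.

A type 0 premise holds by (L2) if $Lab\in\Delta$. Otherwise both sides of its equation vanish, by (C2). Type 1 premises hold in the same way by (L3) and (C3). Type 2 premises hold by (C4). Thus the model satisfies $\Sigma$.

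Suppose $\varphi$ has type 0 or 1. Either $Lab$ is missing from the relevant down-set, which contains $La$ and $Lb$, or the logarithm of the required equation fails. In both cases $\varphi$ is violated. If $\varphi$ has type 2, let $A\in R$ represent $La$. Since $A\not\approx L$, we have $p_{La}(A)=\alpha_A>p_L(A)$. Again $\varphi$ is violated.

Finally, in a positive model (F1) and (F3) hold for all sets. If all $D_i$ equal $2^W$, then the constructed counterexample is positive. This proves the last assertion. ∎

**Example 8** Return to $\Sigma=\{I(y,s|\emptyset),I(y,b|s)\}$ and $\varphi=I(y,b|\emptyset)$, now with $s$ complete. We obtain $y\approx\emptyset$, then $y\in D_b$, and then $yb\in D_b$. The constraints (L3) for $i=b$ and $i=yb$ give

$$0\le d_b(yb)=\partial_{y,b|\emptyset}f=-d_{yb}(b)\le0.$$

The procedure accepts.

## 5 ALGORITHM & COMPLEXITY

**Corollary 9** *For $|S|\le1$, implication is decidable in time $(1+|\Sigma|)\,2^{O(|V|)}$, over all models and over positive models.*

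**Proof** If $S=\emptyset$, add an unused complete variable. There are $2^{O(|V|)}$ elementary statements and possible entries of a state, and each round adds an entry. Whether an equation is forced is a linear programming question of size $2^{O(|V|)}$. ∎

For the lower bound we use an intermediate problem. An instance of the *gluing problem* consists of a finite set $G$, a list of subsets called *seeds*, and a list of triples $(A,B|L)$ of disjoint subsets. A down-set $\mathcal D\subseteq2^G$ is *closed* if it contains the seeds and, for every listed triple,

$$LA',LB'\in\mathcal D\ \Longrightarrow\ LA'B'\in\mathcal D\qquad(A'\subseteq A,\ B'\subseteq B).$$

The question is whether every closed down-set contains $G$.

**Lemma 10** *The gluing problem is EXPTIME-hard.*

**Proof** It is EXPTIME-hard to decide whether a given ground atom follows from a given Datalog program over the constants $0,1$ [Dantsin et al. (2001), Section 4].

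*Step 1: a normal form.* Give each predicate $R$ a nonempty set $N_R$ of argument positions, called *cells*. A *fact* is $R(\nu)$ for some $\nu:N_R\to\{0,1\}$. Allow ground facts as axioms, and two kinds of rules.

- A *move* is $R(\beta\gamma)\leftarrow P(\alpha\gamma)$. Here $P\ne R$ and $C=N_P\cap N_R\ne\emptyset$. The assignments $\alpha$ of $N_P-C$ and $\beta$ of $N_R-C$ are fixed, and $\gamma$ ranges over the assignments of $C$.
- A *product* is $R(\gamma\gamma')\leftarrow P(\gamma),Q(\gamma')$, where $N_R$ is the disjoint union of $N_P$ and $N_Q$.

Every program can be put into this form in polynomial time. Add a trivially true atom to each empty body, and let this atom be the only axiom. Pad every predicate with two arguments that are always 0, and give distinct predicates disjoint cells. Then simulate each rule as follows, using a fresh predicate at each stage.

1. Copy each body relation to fresh cells, one cell at a time, with two moves per cell.
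2. Combine the copies by products.
3. Create the constant cells of the head by one move. Test and delete the constant cells of the body by another.
4. For each variable of the rule use two moves, one per bit. Such a move deletes the body cells of the variable, requiring this bit in all of them, and creates its head cells with the same bit.
5. Move the result into the head predicate.

The padding ensures that $C\neq\emptyset$ in every move.

*Step 2: the instance.* For a set $N$ of cells write $\overline N=N\times\{0,1\}$. Let $G$ consist of the predicate symbols, all pairs of a cell and a bit, and two new elements $e,e'$. Identify the fact $R(\nu)$ with the set $R\nu\subseteq G$, and let $T$ be the goal fact. Use the following seeds and triples.

- All singletons and all axioms are seeds.
- Each move contributes the seed $P\alpha R\beta$ and the triple $(R\beta,\overline C\,|\,P\alpha)$.
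- Each product contributes the seed $PQR$ and the triples $(P\overline{N_P},Q\overline{N_Q}\,|\,\emptyset)$ and $(R,\overline{N_R}\,|\,PQ)$.
- The *final triples* are $(e,T|\emptyset)$, $(e',T|\emptyset)$ and $(e,e'|T)$, together with $(v,ee'|\emptyset)$ and $(v,G-vee'\,|\,ee')$ for all $v\in G-ee'$.

By induction on derivations, every closed down-set contains all derivable facts. If it contains $T$, then the final triples give $Te$ and $Te'$, then $ee'$, and then every $vee'$. Adding one element at a time gives $G$.

Suppose that $T$ is not derivable. Let $\mathcal D$ consist of the sets that include no underivable fact and do not include $ee'$. This is a down-set without $G$, and we check that it is closed.

An axiom includes no other fact. The remaining seeds include no fact at all; for a move this uses $C\ne\emptyset$.

Consider a union $LA'B'$ with $LA',LB'\in\mathcal D$. For a move, each fact in the union is $P\alpha\gamma$ or $R\beta\gamma$ with $P\alpha\gamma\subseteq LB'$, and so is derivable. For the first triple of a product, each fact in the union lies in $A'$ or in $B'$. For the second, each fact lies in $LB'$ or is the product of two facts in $LB'$. None of these unions contains $e$ or $e'$.

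Among the final triples, those with condition $T$ or $ee'$ never apply. The others add just one of $e,e'$ to a member of $\mathcal D$ that contains neither. Hence $\mathcal D$ is closed. ∎

**Theorem 11** *Implication with $k$ complete variables is EXPTIME-complete for $k=0$ and $k=1$.*

**Proof** By Corollary 9 and Lemma 10, it suffices to reduce gluing to the case $S=\emptyset$. Take new variables $a,b,c,y,z$, and put $K=Gabc$, $O=abcyz$ and $V=GO$. The conclusion is $\varphi=I(y,z|K)$. The premises are:

1. $I(v,Ky-v|\emptyset)$ for $v\in Ky$, and $I(v,Kz-v|\emptyset)$ for $v\in Kz$;
2. $I(y,z|Cabc)$ for each seed $C$, and $I(A,B|LO)$ for each triple $(A,B|L)$;
3. $I(y,z|Ga)$, $I(y,z|Gb)$, $I(y,z|Gc)$ and $I(y,z|Gab)$;
4. $I(b,c|Gayz)$, $I(a,c|Gbyz)$ and $I(a,b|Gcyz)$.

Suppose every closed down-set contains $G$. Take a model of the premises and a complete assignment with $m(Ky),m(Kz)>0$. By group 2 and Lemma 1, the down-set $\{C\subseteq G:m(CO)>0\}$ is closed. Therefore $m(V)>0$, and we may define

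$$g(L)=\log m(Lyz)-\sum_{v\in Lyz}\log m(v)\qquad(L\subseteq K).$$

By group 1, the equation of $I(y,z|L)$ is equivalent to $g(L)=0$. Group 3 thus gives $g(Ga)=g(Gb)=g(Gc)=g(Gab)=0$. Group 4 then gives

$$g(K)=g(Gac),\qquad g(K)=g(Gbc),\qquad g(K)=g(Gac)+g(Gbc).$$

Hence $g(K)=0$, and $\varphi$ holds.

Conversely, let $\mathcal D$ be a closed down-set without $G$. Let $\Delta$ be the down-set generated by $Ky$, $Kz$, $Gabyz$, $Gcyz$, and the sets $CO$ for $C\in\mathcal D$. Apply Lemma 2 to its indicator function. The model satisfies $I(Y,Z|X)$ exactly when $XY',XZ'\in\Delta$ always entails $XY'Z'\in\Delta$.

The members of $\Delta$ that include $O$ are precisely the sets $CO$ with $C\in\mathcal D$, so group 2 holds. Groups 1 and 3 hold because the variable set of each statement lies in $\Delta$. Group 4 holds because neither $Gacyz$ nor $Gbcyz$ lies in $\Delta$. The conclusion fails, since $Ky,Kz\in\Delta$ and $V\notin\Delta$. ∎

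## 6 TWO COMPLETE VARIABLES

With two complete variables one can average over each in turn, and so express a step of a Markov chain. We isolate this ability in a language of equations.

Let $s,t$ be independent finite random variables whose values all have positive probability. A *kernel* is a nonnegative function of $(s,t)$. For $T\subseteq\{s,t\}$ write $\mathbb E_TF=\mathbb E[F\mid T]$. Thus $\mathbb E_\emptyset=\mathbb E$, and $\mathbb E_{st}$ is the identity.

A *kernel system* is a finite set of equations between terms, which are built from the constant 1 and unknown kernels by pointwise multiplication and the operators $\mathbb E_T$. One unknown $\Phi$ is distinguished. A *solution* consists of domains and distributions for $s,t$, together with kernels that satisfy the equations. It is *nontrivial* if $\mathbb E\Phi\ne1$, and *positive* if all its kernels are positive.

**Lemma 12** *From a polynomial $q\in\mathbb Z[x_1,\dots,x_r]$ one can compute a kernel system with the following properties. If $q$ has no zero in $\mathbb N^r$, the system has no nontrivial solution. If $q$ has a zero in $\mathbb N^r$, it has a positive nontrivial solution.*

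**Proof** For $\mathbf n\in\mathbb N^r$, let $\mu(\mathbf n)$ be the vector of all monomials of degree at most $2\deg q$, evaluated at $\mathbf n$. Let $b(\mathbf n)$ be the column vector $(\mu(\mathbf n),-\mu(\mathbf n))$, and put $b=b(\mathbf 0)$.

By the binomial theorem there are nonnegative integer matrices $A_1,\dots,A_r$ with $A_ib(\mathbf n)=b(\mathbf n+\mathbf e_i)$. Since every monomial occurs with both signs, there is a nonnegative integer row vector $c$ with $c\,b(\mathbf n)=q(\mathbf n)^2-1$. Thus

$$cA_{i_1}\cdots A_{i_\ell}b=q(\mathbf e_{i_1}+\dots+\mathbf e_{i_\ell})^2-1.\tag{3}$$

Fix an integer $N$ larger than every row sum of $\sum_iA_i$.

The unknowns are $\Phi,G,H,B,Q_1,\dots,Q_r$, and $U_j,U'_j$ for each coordinate $j$ of $b$. Abbreviate

$$\Lambda=\mathbb E_s(H^2),\qquad M_iF=\mathbb E_s\big(Q_i\,\mathbb E_t(BF)\big).$$

The equations are

$$\mathbb EG=1,\quad \mathbb E_sH=1,\quad \mathbb E_tB=1,\quad \mathbb E_sQ_i=1,\quad U_jU'_j=1,\tag{4}$$

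$$U_j^N=\Lambda^{b_j}\prod_{i,l}(M_iU_l)^{A_i(j,l)},\tag{5}$$

$$\Phi=\prod_jU_j^{c_j},\qquad \mathbb E\Phi\cdot\mathbb E(G^2)=1.\tag{6}$$

A negative power of $\Lambda$ in (5) is to be moved to the left side.

*Case 1: $q$ has no zero.* Consider any solution. By (4), we have $\Lambda\ge1$ and $U_j>0$, and each $M_i$ acts on functions of $s$ as a stochastic matrix. By (5), each $U_j$ depends only on $s$. Put $\lambda=\log\Lambda\ge0$ and $u=(\log U_j)_j$. Then (5) reads

$$u=\frac1N\Big(\lambda b+\sum_iA_i\log(M_ie^u)\Big).\tag{7}$$

Here exponentials and logarithms are taken entrywise, $A_i$ acts on the coordinate $j$, and $M_i$ acts on the value of $s$.

Jensen's inequality gives $u\ge\lambda b/N+\mathcal Lu$, where $\mathcal Lu=N^{-1}\sum_iA_iM_iu$. The linear operator $\mathcal L$ preserves order and has norm less than 1 in the maximum norm. Iterating gives $u\ge\sum_{\ell\ge0}\mathcal L^\ell(\lambda b/N)$. Since $c\ge0$,

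$$\log\Phi=cu\ \ge\ \sum_{\ell\ge0}N^{-\ell-1}\sum_{i_1,\dots,i_\ell}(cA_{i_1}\cdots A_{i_\ell}b)\,M_{i_1}\cdots M_{i_\ell}\lambda.$$

Every term is nonnegative by (3), so $\mathbb E\Phi\ge1$. Also $\mathbb E(G^2)\ge(\mathbb EG)^2=1$. Now (6) forces $\mathbb E\Phi=1$.

*Case 2: $q(\mathbf e_{i_1}+\dots+\mathbf e_{i_\ell})=0$.* Give $s$ and $t$ the domain $\{0,\dots,\ell,\bot\}$. Let $\lambda$ be $\log(3/2)$ at $\ell$ and zero elsewhere.

For a stochastic matrix $M$, the map $v\mapsto\log(Me^v)$ is 1-Lipschitz in the maximum norm. The right side of (7) is therefore a contraction, uniformly in the stochastic matrices $M_i$. Its unique fixed point $u$ depends continuously on these matrices.

First take deterministic matrices $M_i^0$. The matrix $M_i^0$ sends $n$ to $n+1$ if $n<\ell$ and $i=i_{n+1}$, and sends every other value to $\bot$. The fixed point is given by

$$u(\bot)=0,\qquad u(\ell)=\log(3/2)\,b/N,\qquad u(n)=A_{i_{n+1}}u(n+1)/N.$$

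By (3), $cu(0)=-N^{-\ell-1}\log(3/2)$. Thus $\Phi=e^{cu}$ satisfies $1/2<\Phi(0)<1$.

Now choose positive stochastic matrices $R_i$ close to $M_i^0$, and $R$ close to the identity. Let $u$ be the fixed point for $M_i=R_iR$. By continuity we can keep $1/2<\Phi(0)<1$. Choose a positive distribution for $s$ so concentrated at 0 that $1/2<\mathbb E\Phi<1$. Choose a positive distribution for $t$ with $P(t=\bot)=1/2$. Let $\chi(t)$ be 1 at $\bot$ and $-1$ elsewhere. Define

$$Q_i(\sigma,\tau)=\frac{R_i(\sigma,\tau)}{P(t=\tau)},\qquad B(\sigma,\tau)=\frac{R(\tau,\sigma)}{P(s=\sigma)},\qquad U_j=e^{u_j},\qquad U_j'=e^{-u_j},$$

$$H=1+\chi(t)\sqrt{e^{\lambda(s)}-1},\qquad G=1+\chi(t)\sqrt{1/\mathbb E\Phi-1}.$$

Both square roots are less than 1, so all kernels are positive. We have $\mathbb E_s(H^2)=e^\lambda$ and $\mathbb E(G^2)=1/\mathbb E\Phi$. The operator $F\mapsto\mathbb E_s(Q_i\mathbb E_t(BF))$ acts on functions of $s$ as $R_iR$. Hence (4)–(6) hold, and the solution is nontrivial. ∎

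**Lemma 13** *From a kernel system one can compute $V,\Sigma,\varphi$ with $S=\{s,t\}$ and the following properties. Every model of $\Sigma$ that violates $\varphi$ yields a nontrivial solution. Every positive nontrivial solution yields a positive model of $\Sigma$ that violates $\varphi$ and whose incomplete variables are binary.*

**Proof** By naming subterms, bring all equations into the forms

$$F_i=1,\qquad F_i=\mathbb E_TF_j,\qquad F_k=F_iF_j.$$

Then replace each occurrence of an unknown $F$ by a private copy $F'$, and add the equation $F'=\mathbb E_{st}F$. Now the unknowns within an equation are distinct, and no two unknowns occur together in more than one equation. Solutions and positive solutions are preserved. Let the unknowns be $F_1=\Phi,F_2,\dots,F_n$.

The incomplete variables are $y,z,d$ and those in $A=\{a_1,\dots,a_n\}$. The conclusion is $\varphi=I(y,z|Ad)$. The premises are:

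1. $I(s,t|\emptyset)$, $I(y,st|\emptyset)$, and $I(a_i,(A-a_i)st|\emptyset)$ for all $i$;
2. for each equation $F_i=1$, the statement $I(y,a_i|st)$;
3. for each equation $F_i=\mathbb E_TF_j$, the statements $I(y,st-T|a_iT)$, $I(y,a_j|a_iT)$ and $I(y,a_i|a_jT)$;
4. for each equation $F_k=F_iF_j$, the statements $I(a_i,a_j|yst)$, $I(y,a_k|a_ia_jst)$, $I(y,a_i|a_ja_kst)$ and $I(y,a_j|a_kst)$;
5. $I(y,d|a_1)$, $I(y,A-a_1|a_1d)$, $I(y,z|\emptyset)$ and $I(y,Ad|z)$.

Suppose a model of $\Sigma$ violates (1) for $\varphi$ at some complete assignment. Let $[L]$ be the event that the variables in $L$ agree with this assignment. Then $[Ady]$ and $[Adz]$ have positive probability. Discard the values of $s,t$ that have probability zero. By group 1, the variables $s,t,a_1,\dots,a_n$ are mutually independent. For $L\subseteq A$ we may therefore define the kernel

$$h_L=P([y]\mid[L],s,t)\,/\,P([y]).$$

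Group 1 also gives $h_\emptyset=1$ and $\mathbb E_Th_L=P([y]\mid[L],T)/P([y])$. At the chosen assignment, statements thus translate as follows:

$$\begin{aligned}
I(y,a|LT)&:\quad \mathbb E_Th_{La}=\mathbb E_Th_L,\\
I(y,st-T|a_iT)&:\quad h_{a_i}=\mathbb E_Th_{a_i},\\
I(a_i,a_j|yst)&:\quad h_{a_ia_j}=h_{a_i}h_{a_j}.
\end{aligned}\tag{8}$$

Put $F_i=h_{a_i}$. Group 2 gives $F_i=1$. Groups 3 and 4 give, respectively,

$$F_i=\mathbb E_TF_i=\mathbb E_Th_{a_ia_j}=\mathbb E_TF_j,$$

$$F_iF_j=h_{a_ia_j}=h_{a_ia_ja_k}=h_{a_ja_k}=F_k.$$

So we have a solution. Group 5 gives

$$P([y]\mid[Ad])=P([y]\mid[a_1])=P([y])\,\mathbb EF_1,\qquad P([y]\mid[Adz])=P([y]).$$

These probabilities differ because the equation of $\varphi$ fails. Hence $\mathbb EF_1\ne1$.

Conversely, take a positive nontrivial solution. Define positive kernels $h_L$ for $L\subseteq Adz$ as follows:

- $h_{a_i}=F_i$;
- $h_{a_ia_j}=F_i$ for each equation $F_i=\mathbb E_TF_j$;
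- $h_{a_ia_j}=h_{a_ia_ja_k}=h_{a_ja_k}=F_k$ for each equation $F_k=F_iF_j$;
- $h_L=F_1$ whenever $a_1d\subseteq L\subseteq Ad$;
- $h_L=1$ for all other $L$.

The normal form ensures that no set receives two definitions. Apply Lemma 2 to the weights

$$w_{\sigma\tau}(L)=P(s=\sigma)P(t=\tau),\qquad w_{\sigma\tau}(Ly)=P(s=\sigma)P(t=\tau)\,h_L(\sigma,\tau).$$

In the resulting positive model, all variables other than $y$ are mutually independent, and $P([y]\mid[L],s,t)=\varepsilon h_L$. Group 1 holds because $h_\emptyset=1$. Each incomplete variable has only one data value, so groups 2–4 follow from (8). Group 5 holds because $h_L=F_1$ for $L=a_1$ and for $a_1d\subseteq L\subseteq Ad$, while $h_L=1$ whenever $z\in L$. Finally, $\varphi$ fails because $\mathbb Eh_{Ad}=\mathbb EF_1\ne1=\mathbb Eh_{Adz}$. ∎

**Theorem 14** *For every $k\ge2$, implication with $k$ complete variables is $\Pi^0_1$-complete, over all models and over positive models.*

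**Proof** For given domain sizes, the existence of a counterexample, or of a positive counterexample, is a sentence in the decidable theory of the real field. Enumerating domain sizes shows that non-implication is recursively enumerable.

For either class of models, Lemmas 12 and 13 turn $q$ into an instance whose implication holds exactly when $q$ has no zero in $\mathbb N^r$. This condition is $\Pi^0_1$-complete by the Davis–Putnam–Robinson–Matiyasevich theorem [Matiyasevich (1993)]. ∎

## 7 PURE IMPLICATION

Koehler and Link (2014) write $I(Y|X)$ for the statement that $Y$ is independent of all remaining variables given $X$. In a model over $V$ it means $I(Y,V-XY|X)$. We allow $\Sigma\cup\{\varphi\}$ to mix such statements with ordinary CI statements.

Let $V_0$ be the set of variables named in $\Sigma\cup\{\varphi\}$ or in $S$. We say that $\Sigma$ *purely implies* $\varphi$ if $\Sigma\models_V^S\varphi$ for every finite $V\supseteq V_0$. The next proposition extends Theorem 14 of Koehler and Link (2014).

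**Proposition 15** *Let $v_0\notin V_0$. Then $\Sigma$ purely implies $\varphi$ if and only if $\Sigma\models_{V_0v_0}^S\varphi$.*

**Proof** One direction is immediate. For the other, take a counterexample over some $V\supseteq V_0$. Replace $V-V_0$ by a single variable $v_0$ whose data values are the assignments of $V-V_0$, and give its marker probability zero. If $V=V_0$, this variable is constant. In each statement, the replaced variables are either all absent or all on the same side, and they never occur in the condition. Hence no truth value changes. ∎

**Theorem 16** *For arbitrary CI statements with $k$ complete variables, both implication and pure implication are EXPTIME-complete if $k\le1$, and $\Pi^0_1$-complete if $k\ge2$.*

**Proof** For implication, combine Theorems 11 and 14. Proposition 15 transfers the upper bounds to pure implication. The reductions use only ordinary CI statements, whose implication does not depend on $V\supseteq V_0$. So the lower bounds transfer as well. ∎

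In fact, only the complete variables in the conditions of premises need to be counted.

**Corollary 17** *Let $S$ be arbitrary. Implication is decidable in exponential time for instances in which at most one variable of $S$ occurs in the conditions of $\Sigma$.*

**Proof** Suppose $v\in S$ occurs in no condition of $\Sigma$. A counterexample for $S$ becomes one for $S-v$ when we add a marker of probability zero. A counterexample for $S-v$ becomes one for $S$ when we rename the marker of $v$ as a new data value. Thus all such variables may be removed from $S$, and Corollary 9 applies. ∎

## 8 RELATED WORK

Geiger, Paz, and Pearl (1991) and Geiger and Pearl (1993) axiomatized marginal and saturated statements for complete variables. The semantics of missing data used here is that of Link (2013a, 2013b) and Koehler and Link (2014). To our knowledge, its unrestricted implication problem had not been classified for any fixed number of complete variables.

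The classical undecidability proofs of Kühne and Yashfe (2022) and Li (2023) encode word problems and use unboundedly many complete variables. With bounded domains, classical implication lies in EXPSPACE and is coNEXPTIME-hard [Makowski (2024)]. In database theory, Levene and Loizou (1997) found a precedent for our decidability result. Functional and inclusion dependencies have an undecidable implication problem, while their versions with null values have an EXPTIME-complete one.

The coordinates of Section 2 are the Möbius parameters of Drton and Richardson (2008). Such coordinates give binomial descriptions of marginal independence models in that work, in Boege, Petrović, and Sturmfels (2022), and in Ponce Carrión and Sullivant (2024). Our starting point is that conditional statements are binomial too when their conditions exclude the marker. For binary incomplete variables these are context-specific independence statements in the sense of Boutilier et al. (1996).

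Decomposition into elementary statements goes back to Matúš (1992). The forms $\partial_\psi$ are the elementary imsets of Studený (2005). Classically, their nonnegative combinations give a sufficient condition for implication. In Theorem 3, arbitrary linear combinations and a closure condition give an exact one. The cycle argument of Proposition 5 follows the pattern of Sagiv and Walecka (1982) and Studený (1992).

The counterexamples of Section 4 are related to the tropicalization of moment cones by Blekherman et al. (2022), which describes valid binomial inequalities. Here exact equations and zero probabilities must also be realized. The repeated detection of forced equalities resembles facial reduction [Borwein and Wolkowicz (1981)]. The representation (3) of polynomial values by matrix products is standard for weighted automata [Salomaa and Soittola (1978)].

## 9 CONCLUSION

Under missing data, the restriction to saturated statements is not needed for decidability. Linear algebra and a closure computation suffice when no variable is complete, and linear programming suffices when one is. Both problems are EXPTIME-complete, so neither has a polynomial-time algorithm. A second complete variable makes implication undecidable, even for positive models in which all other variables are binary. The classification is the same for fixed and undetermined sets of variables.

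Two questions remain. One is the exact complexity over positive models with at most one complete variable, since our lower bound uses zero probabilities. The other is whether embedded multivalued dependencies with null markers have a similar boundary. The subtraction used in Lemma 1 has no direct counterpart for relations.
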